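# Rounds versus Particles in Robust Patrol Planning with Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A patrol plan can be protected against errors in a generative model of poaching by optimizing against a KL ball around that model. Existing solvers alternate between drawing particles from tilted copies of the model and revising the plan. We determine the exchange rate between rounds of sampling and particles per round. For utilities in $[0,1]$, radius $\rho$ and accuracy $\epsilon$, a planner with $R$ rounds needs $\exp(\rho/(\epsilon R))$ particles per round, up to polynomial factors, once the number of targets is polynomially large. The constant in the exponent is exact for every $R$. The upper bound comes from a greedy algorithm that uses only exponential tilts by the defender's utility. The lower bound holds for a smooth concave utility, even when the planner may sample from arbitrary reweightings of the model. Its proof uses reverse hypercontractivity to hide each mode of attack behind the previous one. With polynomial batches, the optimal number of rounds is therefore $\rho/\epsilon$ up to a logarithmic factor.

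## 1 Introduction

Rangers plan patrols from forecasts of poaching, and the forecasts are imperfect. Kong et al. [2025] fit a diffusion model to poaching records and seek a mixed patrol strategy that performs well against every distribution within KL divergence $\rho$ of the model. The worst distribution for a given strategy is an exponential tilt of the model. Their double oracle algorithm repeatedly draws particles from such tilts and re-solves the game.

This procedure spends two resources. Particles within a round can be drawn in parallel. Rounds are sequential, because each new tilt depends on the latest plan. Kong et al. prove almost sure termination under a growing particle schedule, without bounding the number of rounds. Their experiments fix 30 iterations and 500 samples. We ask how many rounds are needed, and how many of them can be saved by drawing more particles.

The obstacle is that nature can move probability $\epsilon$ onto attacks whose probability under the model is only $e^{-\rho/\epsilon}$. Tilting is designed to reach such rare events, so one might hope that a few well-chosen tilts find all the relevant ones. We show that, in the worst case, a batch of $N$ particles advances the search by only $\log N$ units of log-probability, however the tilts are chosen. We also give an algorithm that achieves this rate.

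We make three contributions. (1) **An algorithm for every round budget:** TiltStack finds an $\epsilon$-optimal strategy in $R$ rounds with $e^{\rho/(\epsilon R)}$ times polynomially many particles per round. It does not require concavity. (2) **A matching lower bound:** no planner improves the exponent, even with exact samples from arbitrary reweightings and unlimited computation. (3) **The wildlife utility:** the same lower bound holds for the additive utility and the tilts used by Kong et al.

## 2 Related Works

**Robust Optimization around Learned Models** Besides Kong et al. [2025], Brenner and Amin [2026] solve a KL-robust problem around a learned density by alternating optimization with steered sampling. Li [2026] characterizes the cost of estimating a worst-case expectation from untilted samples, which is exponential in $\rho/\epsilon$ for KL. That is the closest counterpart of our case $R=1$. We know of no earlier characterization for adaptive tilts.

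**Iterative Game Solvers** Double oracle can take exponentially many iterations in general games [Zhang and Sandholm, 2024]. Multiplicative weights against a best response takes $O(\rho/\epsilon^2)$ iterations [Freund and Schapire, 1999]. Faster rates in $\epsilon$ are known for convex losses on finite data, at a polynomial cost in the Euclidean Lipschitz constant and diameter [Carmon and Hausler, 2022]. Our algorithm borrows stagewise minimization of an exponential loss from boosting [Freund and Schapire, 1997]. It also borrows aggressive reweighting of sampled constraints from Clarkson [1995], which gives $O(\epsilon^{-1}\log n)$ rounds for matching and certain linear programs [Assadi, 2024; Objois and Vladu, 2025].

**Limited Adaptivity** Haghtalab et al. [2025] study learning from $k$ given distributions in $r$ rounds. In the realizable case they obtain a sample overhead of $k^{\Theta(1/r)}$, with a factor of two between the upper and lower exponents. Lyu et al. [2024] trade boosting rounds against calls to a weak learner. Our lower bounds follow the plan of Nemirovski [1994], in which one secret is revealed per round, and one of them adapts the wall of Bubeck et al. [2019]. The new difficulty is that our queries include conditioning on arbitrary events, as in Canonne et al. [2015].

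**Sampling from Diffusion Models** Wu et al. [2023] give asymptotically exact guided samplers, Moitra et al. [2026] study which tilts are tractable, and Kou and Wang [2026] bound the parallel depth of diffusion sampling from below. These works concern the cost of one sample. We treat a tilted sample as a unit operation.

## 3 Preliminaries

Let $p$ be a distribution, let $\rho>0$, and let $\mathcal T=\{\tau: D_{\rm KL}(\tau\|p)\le\rho\}$. We write $P(g)$ for $\mathbb E_P g$. Logarithms are natural, and $C$ denotes a sufficiently large absolute constant.

**KL Duality.** For bounded $G$ and a temperature $\beta>0$, put
$$D(G,\beta)=-\beta\log \mathbb E_p e^{-G/\beta}-\beta\rho .$$
The standard dual formula [Hu and Hong, 2013] is
$$\inf_{\tau\in\mathcal T}\mathbb E_\tau G=\sup_{\beta>0}D(G,\beta).\tag{1}$$
For $\tau\in\mathcal T$, bounded $F$, and an event $E$ with $p(E)\le q\in(0,1)$, it gives
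$$\mathbb E_\tau F\le\rho+\log\mathbb E_pe^F,\qquad \tau(E)\le\frac{\rho+1}{\log(1/q)}.\tag{2}$$
The second inequality is the first with $F=\log(1/q)\mathbf 1_E$.

**Reverse Hypercontractivity.** Let $\Omega$ be a finite product set and $s\in\Omega$. Let $\nu_s$ be the law of a word whose entries are independently copied from $s$ with probability $a$, and otherwise drawn uniformly. Suppose that $0<\delta<1$ and $0<a\le(1-\delta)/(1+\delta)$. Then, for uniform $s$ and every nonzero $h\ge0$,
$$\mathbb E_s\big[h(s)^{\delta}\big]\;\mathbb E_s\big[\nu_s(h)^{-\delta}\big]\le1.\tag{3}$$
For $h>0$, this is Corollary 1.11 of Mossel et al. [2013] with exponents $\delta$ and $-\delta$. The general case follows by continuity.

## 4 Problem Formulation

The defender spreads a budget $B$ over $K$ targets, so a patrol lies in $\mathcal X=\{\mathbf x\in\mathbb R_{\ge0}^K:\|\mathbf x\|_1\le B\}$. The model $p$ is a distribution over attacks $\mathbf z\in\mathcal Z$. The utility $u(\mathbf x,\mathbf z)$ is measurable and lies in $[0,1]$. For a range of length $M$, replace $\epsilon$ by $\epsilon/M$ throughout. We write $U$ for expected utility and define
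$$V(\pi)=\inf_{\tau\in\mathcal T}U(\pi,\tau),\qquad v^*=\sup_{\pi\in\Delta(\mathcal X)}V(\pi).$$
A strategy $\pi$ is *$\epsilon$-optimal* if $V(\pi)\ge v^*-\epsilon$.

**Assumption 1.** $B\le K$, and $u(\cdot,\mathbf z)$ is 1-Lipschitz in $\ell_1$ for every $\mathbf z$.

Other budgets and Lipschitz constants change only a logarithm in our upper bound.

**Definition 4.1 (Planner).** An *$(R,N)$-planner*, with $R,N\ge1$, knows everything except $p$. In each of $R$ rounds it submits $N$ bounded measurable functions $g\ge0$, chosen using earlier rounds and its own randomness. For each one it receives an independent particle from the tilt $gp/p(g)$, or a failure symbol if $p(g)=0$. It then outputs a mixed strategy.

We call $g=e^{-\gamma U(\pi,\cdot)}$ a *utility tilt*. With an exact sampler, the algorithm of Kong et al. is a planner that uses utility tilts. General tilts also cover guidance by any reward, conditioning on any event, and denoising posteriors.

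Let $N^*(R)$ be the least $N$ such that every game satisfying Assumption 1 has an $(R,N)$-planner that, for every $p$, is $\epsilon$-optimal with probability at least $1/2$. Throughout,
$$0<\epsilon\le\tfrac12,\qquad A=\frac{\rho}{\epsilon R},\qquad H=100+\frac{4(1+\rho)}{\epsilon}.$$

**Theorem 4.1.** *If $K\ge H^{14}$, then for every $R\ge1$,*
$$\frac{1}{128R}\,e^{\rho/(\epsilon R)}\;\le\;N^*(R)\;\le\;CK^2\,e^{\rho/(\epsilon R)} .$$

Thus $R$ rounds reduce the exponential part of the batch size to its $R$-th root. In particular, for batches of size $N\ge C^2K^4$, the optimal number of rounds is $\Theta\big(1+\rho/(\epsilon\log N)\big)$.

## 5 Trading Particles for Rounds

Section 5.1 introduces a potential function, Section 5.2 gives the algorithm, and Section 5.3 gives the lower bounds. Theorem 4.1 is assembled at the end of Section 5.3.

### 5.1 Stacking Patrols at a Rising Temperature

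Set
$$L=1+A,\qquad \zeta=\frac{\epsilon}{6L},\qquad J=\lceil1/\zeta\rceil,\qquad \Lambda=\{j\zeta/\rho:1\le j\le J\}.$$
Let $m=1$ if $u$ is concave in $\mathbf x$, and let $m=\lceil\rho/(2\zeta^2)\rceil$ otherwise. Let $\Pi$ be the set of uniform mixtures of $m$ patrols.

**Proposition 5.1.** *(i) For bounded $G,f$ and $\beta,\lambda>0$, we have $D(G+f,\beta+\lambda)\ge D(G,\beta)+D(f,\lambda)$.*

*(ii) There are $\pi^\circ\in\Pi$ and $\lambda^\circ\in\Lambda$ with $D(U(\pi^\circ,\cdot),\lambda^\circ)\ge v^*-2\zeta$.*

*Proof.* See Appendix A.

Let $G$ be the summed utility of the strategies chosen so far. By Proposition 5.1, adding one more strategy and raising the temperature can always increase $D$ by almost $v^*$. The best addition can be found from a single tilt. With $q_{G,\beta}\propto p\,e^{-G/\beta}$, we have
$$D(G+U(\pi,\cdot),\beta)=D(G,\beta)+I_{G,\beta}(\pi),\qquad I_{G,\beta}(\pi):=-\beta\log\mathbb E_{q_{G,\beta}}e^{-U(\pi,\cdot)/\beta}.\tag{4}$$
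Fix a failure probability $\mathsf{prob}$. Let $\hat I_{G,\beta}$ replace the expectation in $I_{G,\beta}$ by an average over $n$ particles, where
$$n=\Big\lceil48\,e^L\zeta^{-2}\Big(mK\log\big(1+4K^2/\zeta\big)+\log\frac{4RJ}{\mathsf{prob}}\Big)\Big\rceil .$$

**Proposition 5.2.** *Fix $G$ and $\beta\ge1/L$. With probability at least $1-\mathsf{prob}/(2RJ)$, we have $|\hat I_{G,\beta}(\pi)-I_{G,\beta}(\pi)|\le\zeta$ for all $\pi\in\Pi$.*

*Proof.* See Appendix B.

### 5.2 Algorithm and Convergence Analysis

**Algorithm 1 (TiltStack).** Run steps 1–3 for all $\lambda\in\Lambda$ side by side.

1. Set $G_0=0$ and $\beta_r=1/L+r\lambda$ for $0\le r\le R$.
2. In round $r=1,\dots,R$:
   - Draw $n$ particles from $q_{G_{r-1},\beta_r}$ and $n$ from $q_{G_{r-1},\beta_R}$.
   - Using the first batch, choose $\pi_r\in\arg\max_{\pi\in\Pi}\hat I_{G_{r-1},\beta_r}(\pi)$.
   - Set $G_r=G_{r-1}+U(\pi_r,\cdot)$.
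3. Set $\bar\pi_\lambda=\frac1R\sum_r\pi_r$. Using the second batches, compute the score $S_\lambda=\frac1R\big(\sum_r\hat I_{G_{r-1},\beta_R}(\pi_r)-\rho\beta_R\big)$.
4. Output the $\bar\pi_\lambda$ with the largest score.

Every query is a utility tilt. If $u$ is concave in $\mathbf x$, each maximization is a concave program and the output mixes $R$ pure patrols. For other utilities we make no claim about computation.

**Theorem 5.1.** *Under Assumption 1, Algorithm 1 is $\epsilon$-optimal with probability at least $1-\mathsf{prob}$. It uses $R$ rounds, and its batch size is*
$$N=2Jn\le Ce^{A}\Big(\frac{1+A}{\epsilon}\Big)^3\Big(mK\log(KH)+\log\frac R{\mathsf{prob}}\Big).$$

*Proof.* See Appendix C.

The starting temperature $1/L$ sets the tradeoff. It costs a factor $e^L$ in particles, and it creates an initial deficit $\rho/L$ that is shared among the $R$ rounds. For concave utilities, $\lceil\rho/\epsilon\rceil$ rounds of $\tilde O(K/\epsilon^3)$ particles suffice.

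### 5.3 Lower Bounds

We use two utilities:
$$u_{\rm det}(\mathbf x,\mathbf z)=1-e^{-\langle\mathbf x,\mathbf z\rangle},\qquad u_{\rm add}(\mathbf x,\mathbf z)=\sum_{c=1}^K z_c\,(1-e^{-x_c}).$$
In the first, $\mathbf z\in\{0,1\}^K$ marks the snares, and the utility is the probability of finding at least one. In the second, $\mathbf z$ is a probability vector of damages. Both are smooth, concave and 1-Lipschitz in $\mathbf x$.

The second is a case of the wildlife utility $\sum_c\max(N_0e^r-\alpha e^{\psi z_c-\theta x_c},0)$ of Kong et al. To see this, take $N_0e^r=\theta=1$, describe an attack by its damages $\alpha e^{\psi z_c}$, restrict to total damage one, and subtract a constant. Zero damages arise only as limits. Our bounds have slack, so they survive mixing each $\mathbf z$ with a small multiple of the uniform vector.

**Theorem 5.2.** *In each case below there are a budget $B\le K$ and a finite set $\mathcal Z$ with the following property. Every $(R,N)$-planner of the stated kind fails to be $\epsilon$-optimal with probability at least $3/4$ for some $p$.*

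- ***Item 1:*** *The utility is $u_{\rm det}$, tilts are arbitrary, $K\ge H^{14}$, and $N\le e^A/(128R)$.*
- ***Item 2:*** *The utility is $u_{\rm add}$, tilts are utility tilts of any strength, $K\ge H^{14}$, and $N\le e^A/(128R)$.*
- ***Item 3:*** *The utility is $u_{\rm add}$, tilts are arbitrary, and $\eta\in(0,1/2]$. Here $K$ is a suitable integer with $\log K\le CR\eta^{-1}\log^2(H/\eta)$, and $\log N\le(1-\eta)A-C\log^2(H/\eta)$.*

*Proof.* The complete argument is in Appendix D. Item 1 has three steps.

- **Step 1:** The model has $R+1$ modes with geometrically decreasing weights. Each mode favors its own hidden set of targets. The budget covers all these sets, but a defender who has not seen the last mode cannot protect against it.
- **Step 2:** Mode $r$ carries a very noisy copy of one random word. In the same coordinates, every later mode carries a noiseless random shift of an independent word. The shift makes this decoy useless to the defender.
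- **Step 3:** By (3), a reweighting chosen without knowledge of the two words is unlikely to prefer the decoy strongly to the noisy word. Mode $r$ therefore masks all later modes during round $r$. ∎

When $R^2\log^2H=o(\rho/\epsilon)$, let $\eta\to0$ slowly in Item 3. Then $\log K=o(A)$, and Item 3 and Theorem 5.1 both give batch size $e^{(1+o(1))A}$.

*Proof of Theorem 4.1.* The lower bound is Item 1. For the upper bound we may assume $R\le\lceil\rho/\epsilon\rceil$, since ignoring further rounds costs at most a factor $e$. Apply Theorem 5.1 with $\mathsf{prob}=1/2$. We have $L/\epsilon\le H^2$ and $m\le19H^5$, so $N=O(e^AH^{11}K\log K)=O(e^AK^2)$. ∎

## 6 Conclusion

Robust planning against a KL ball requires $R\log N\approx\rho/\epsilon$ in the worst case. Utility tilts attain this tradeoff, and no other guidance rule improves it.

The results assume exact independent particles and do not cover planners that inspect the network's weights. They are worst-case statements, and we report no experiments. We have not optimized the exponent 14, and the tradeoff for few targets remains open. It is also open whether general tilts help for additive utilities when $K$ is only polynomially large, a case that falls between Items 2 and 3.

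# Appendix

## A Proof of Proposition 5.1

(i) Hölder's inequality gives
$$\mathbb E_pe^{-(G+f)/(\beta+\lambda)}\le\big(\mathbb E_pe^{-G/\beta}\big)^{\frac\beta{\beta+\lambda}}\big(\mathbb E_pe^{-f/\lambda}\big)^{\frac\lambda{\beta+\lambda}}.$$
Take logarithms, multiply by $-(\beta+\lambda)$, and subtract $(\beta+\lambda)\rho$.

(ii) We first show that every $\pi$ can be replaced by a member of $\Pi$ at a loss of at most $\zeta$ in $V$. In the concave case, replace $\pi$ by its mean.

Otherwise, draw $m$ patrols independently from $\pi$ and let $\tilde\pi$ be their uniform mixture. Put $\Delta=U(\pi,\cdot)-U(\tilde\pi,\cdot)$. By (2), Jensen's inequality and Hoeffding's lemma, every $y>0$ satisfies
$$\mathbb E[V(\pi)-V(\tilde\pi)]\le\mathbb E\sup_{\tau\in\mathcal T}\mathbb E_\tau\Delta\le\frac{\rho+\log\mathbb E_p\mathbb E\,e^{y\Delta}}{y}\le\frac\rho y+\frac y{8m}.$$
The best $y$ gives $\sqrt{\rho/(2m)}\le\zeta$. Since $V$ is continuous in the $m$ patrols and $\mathcal X$ is compact, some $\pi^\circ\in\Pi$ has $V(\pi^\circ)\ge v^*-\zeta$.

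Let $f=U(\pi^\circ,\cdot)$. The function $\beta\mapsto-\beta\log\mathbb E_pe^{-f/\beta}$ takes values in $[0,1]$ and is nondecreasing by the power mean inequality. If $\beta\le1/\rho$, rounding $\beta$ up to $\Lambda$ therefore lowers $D(f,\beta)$ by at most $\zeta$. If $\beta>1/\rho$, then $D(f,\beta)<0\le D(f,\zeta/\rho)+\zeta$. By (1), $\max_{\lambda\in\Lambda}D(f,\lambda)\ge V(\pi^\circ)-\zeta$. ∎

## B Proof of Proposition 5.2

Fix $\pi$. Let $Y=e^{-U(\pi,\mathbf z)/\beta}$ with $\mathbf z\sim q_{G,\beta}$, let $y=\mathbb EY$, and let $c=e^{-1/\beta}$. Then $Y\in[c,1]$, $y\ge c\ge e^{-L}$ and $1-c\le1/\beta$.

The variable $W=\beta(Y-y)/y$ is centered, and $|W|\le\beta(1-c)/y\le e^L$. Since $\operatorname{Var}Y\le(1-y)(y-c)$,
$$\operatorname{Var}W\le\frac{\beta(1-y)\cdot\beta(1-c/y)}{y}\le\frac1y\le e^L.$$
By Bernstein's inequality, the sample mean satisfies $|\bar W|\le\zeta/4$ except with probability $2\exp(-n\zeta^2/(48e^L))$. On this event $|\bar W|/\beta\le\zeta L/4\le1/2$, so
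$$|\hat I_{G,\beta}(\pi)-I_{G,\beta}(\pi)|=\beta\,\big|\log(1+\bar W/\beta)\big|\le\zeta/2.$$

Take a union bound over the members of $\Pi$ whose patrols have all coordinates in $\frac{\zeta}{4K}\mathbb Z$. There are at most $(1+4K^2/\zeta)^{mK}$ of them, so the failure probability is at most $\mathsf{prob}/(2RJ)$.

Rounding any member of $\Pi$ down to this grid preserves feasibility and changes $U(\pi,\cdot)$ uniformly by at most $\zeta/4$. It therefore changes each of $I$ and $\hat I$ by at most $\zeta/4$. The total error is at most $\zeta$. ∎

## C Proof of Theorem 5.1

Apply Proposition 5.2 to each of the $2RJ$ batches, conditionally on earlier rounds. With probability at least $1-\mathsf{prob}$, all estimates are accurate to within $\zeta$. We work on this event.

Consider the run with $\lambda=\lambda^\circ$. The greedy choice, (4) and Proposition 5.1 give
$$D(G_r,\beta_r)\ge D\big(G_{r-1}+U(\pi^\circ,\cdot),\,\beta_{r-1}+\lambda^\circ\big)-2\zeta\ge D(G_{r-1},\beta_{r-1})+v^*-4\zeta .$$
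Since $D(G_0,\beta_0)=-\rho/L$, this run ends with
$$\frac{D(G_R,\beta_R)}R\ge v^*-4\zeta-\frac{\rho}{RL}.$$

In every run, telescoping (4) at temperature $\beta_R$ gives $|S_\lambda-D(G_R,\beta_R)/R|\le\zeta$. Also $G_R=R\,U(\bar\pi_\lambda,\cdot)$, so (1) gives $V(\bar\pi_\lambda)\ge D(G_R,\beta_R)/R$. The selected run $\hat\lambda$ therefore satisfies
$$V(\bar\pi_{\hat\lambda})\ge S_{\hat\lambda}-\zeta\ge S_{\lambda^\circ}-\zeta\ge v^*-6\zeta-\frac\rho{RL}=v^*-\frac{\epsilon+\epsilon A}{L}=v^*-\epsilon .$$
The bound on $N$ follows from the definitions of $J$ and $n$. ∎

## D Proof of Theorem 5.2

**Notation.** Since $N\ge1$, the hypothesis of each item forces $A\ge4$. Put
$$\omega=e^{1-A}\le\tfrac14,\qquad \xi=\frac{\epsilon}{4A},\qquad b=\log(1/\xi).$$
Then each of $R+1$, $\rho+1$, $4A$ and $b$ is at most $H$, and $1/\xi\le H^2$.

Each construction is a random model $p=\sum_{j=0}^{R+1}w_jP_j$. Its weights are fixed, with $0\le w_0\le\omega$ and
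$$w_1=1-\omega-w_0,\qquad w_j=(1-\omega)\omega^{j-1}\ \ (2\le j\le R),\qquad w_{R+1}=\omega^R .$$
For $1\le r\le R$, these satisfy $\sum_{j>r}w_j=\omega^r\le2\omega w_r$.

Each construction comes with $\sigma$-fields $\mathcal F_0\subset\dots\subset\mathcal F_R$ such that $P_0,\dots,P_r$ are $\mathcal F_r$-measurable. The zero query reveals nothing, and every other permitted query will have $P_1(g)>0$. Define
$$\Theta_r(g)=\frac{\sum_{j>r}w_jP_j(g)}{p(g)} .$$
This is the probability that the answer to $g$ comes from a mode beyond $r$.

### D.1 Revealing One Mode per Round

**Lemma 1.** *Suppose that:*

*(a) $\mathbb E[\Theta_r(g)\mid\mathcal F_{r-1}]\le\kappa$ for every $1\le r\le R$ and every fixed permitted $g$;*

*(b) $v^*\ge1-3\xi$ for every realization of $p$;*

*(c) $\mathbb E[U(\mathbf x,P_{R+1})\mid\mathcal F_R]\le\xi/8$ for every fixed $\mathbf x\in\mathcal X$.*

*If $RN\kappa\le1/8$, then every $(R,N)$-planner fails with probability at least $3/4$ for some realization of $p$.*

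*Proof.* Consider a truncated experiment, in which the queries of round $r$ are answered using $\sum_{j\le r}w_jP_j$ in place of $p$. The true answer to $g$ is a mixture that gives weight $1-\Theta_r(g)$ to the truncated answer. Couple the two experiments accordingly until they first disagree.

In the truncated experiment, the queries of round $r$ depend only on $P_0,\dots,P_{r-1}$ and independent randomness. Hence (a) applies to them, and the experiments disagree with probability at most $RN\kappa\le1/8$.

Likewise, the truncated output $\hat\pi$ depends only on $P_0,\dots,P_R$ and independent randomness. By (c) and Markov's inequality, $U(\hat\pi,P_{R+1})\le\xi$ with probability at least $7/8$. The true output therefore satisfies this inequality with probability at least $3/4$.

Let $\alpha=\epsilon A/(A-1)\le1$ and $\tau=(1-\alpha)p+\alpha P_{R+1}$. Convexity of KL and the bound $P_{R+1}\le\omega^{-R}p$ give
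$$D_{\rm KL}(\tau\|p)\le\alpha R(A-1)=\rho.$$
On the event above, $V(\hat\pi)\le U(\hat\pi,\tau)\le1-\alpha+\xi$. By (b),
$$v^*-V(\hat\pi)\ge\alpha-4\xi=\epsilon+\frac{\epsilon}{A-1}-\frac\epsilon A>\epsilon .$$
Averaging over the random model yields a fixed $p$ with the claimed failure probability. ∎

### D.2 Masking against Arbitrary Tilts

Fix positive integers $d,k,t$ and $\eta\in(0,1/2]$. Set $\delta=1-\eta$ and $a=\eta/2$, so that (3) holds on $\Omega=\mathbb Z_d^{k\times t}$.

Let $\mathcal C\subset\Omega$ consist of the $d^t$ arrays whose rows are all equal. For $s\in\Omega$, let $\mu_s$ be uniform on $s+\mathcal C$. Each individual row is uniform under $\mu_s$. Averaging either $\mu_s$ or $\nu_s$ over a uniform $s$ gives the uniform law on $\Omega$.

Draw $s_1,\dots,s_{R+1}$ and $s'_1,\dots,s'_R$ independently and uniformly from $\Omega$. Let $\mathcal F_r$ be generated by $(s_i,s_i')_{i\le r}$. Set $w_0=0$, and define distributions on $\Omega^{R+1}$ by
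$$P_j=\mu_{s_1'}\otimes\dots\otimes\mu_{s'_{j-1}}\otimes\nu_{s_j}\otimes\mathrm{Unif}(\Omega)^{\otimes(R+1-j)},\qquad 1\le j\le R+1.\tag{5}$$
We call the $R+1$ factors *sectors*. Note that $P_1$ has full support.

**Lemma 2.** *For every nonzero $g\ge0$ on $\Omega^{R+1}$ and every $1\le r\le R$,*
$$\mathbb E[\Theta_r(g)\mid\mathcal F_{r-1}]\le(2\omega)^{1-\eta}d^{t\eta}.$$

*Proof.* Condition on $\mathcal F_{r-1}$. For $y\in\Omega$, let $h(y)$ be the mean of $g$ when sector $r$ equals $y$, each sector $i<r$ has law $\mu_{s_i'}$, and the later sectors are uniform, all independently. Then
$$P_r(g)=\nu_{s_r}(h),\qquad \mathbb E[P_j(g)\mid\mathcal F_r]=\mu_{s_r'}(h)\quad\text{for }j>r.$$
If $h=0$, then $\Theta_r(g)=0$ almost surely. Otherwise $P_r(g)>0$, and
$$\Theta_r(g)\le\Theta_r(g)^\delta\le\Big(\frac{\sum_{j>r}w_jP_j(g)}{w_rP_r(g)}\Big)^\delta .$$
Jensen's inequality now gives
$$\mathbb E[\Theta_r(g)\mid\mathcal F_r]\le(2\omega)^\delta\,\mu_{s_r'}(h)^\delta\,\nu_{s_r}(h)^{-\delta}.$$
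By subadditivity of the $\delta$-th power,
$$\mathbb E_{s}\,\mu_s(h)^\delta\le|\mathcal C|^{-\delta}\sum_{c\in\mathcal C}\mathbb E_s\,h(s+c)^\delta=d^{t\eta}\,\mathbb E_s\,h(s)^\delta .$$
The words $s_r$ and $s_r'$ are independent of each other and of $h$, so (3) completes the proof. ∎

### D.3 Proof of Item 1

Use (5) with
$$t=1,\qquad\eta=1/H,\qquad k=\Big\lceil\frac{\rho+1}{a\xi}\Big\rceil,\qquad B=(R+1)kb,\qquad d=\lceil8B/\xi\rceil .$$
Then $k\le3H^4$, $B\le3H^6$ and $d\le25H^8$.

A target is a triple consisting of a sector, a row and a symbol of $\mathbb Z_d$. An element of $\Omega^{R+1}$ has one symbol in each sector and row, and the corresponding attack places snares on those targets. The number of targets is $(R+1)kd$, which lies between $B$ and $H^{14}$. We reach $K$ by adding targets that are never attacked.

(a) Since $H\ge100$, we have $\log(d/\omega)\le4+8\log H+H/4\le H$. The bound of Lemma 2 is therefore at most $2\omega(d/\omega)^{1/H}\le2e\omega\le16e^{-A}$.

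(b) Put effort $b$ on each of the $(R+1)k$ targets specified by $s_1,\dots,s_{R+1}$. Under $P_j$, an attack avoids all these targets only if no entry of $s_j$ is copied. This has probability at most $e^{-ak}$. By (2), the event of avoiding them has probability at most $\xi$ under every $\tau\in\mathcal T$. Outside this event the utility is at least $1-\xi$. Thus $v^*\ge1-2\xi$.

(c) Given $\mathcal F_R$, every entry of a draw from $P_{R+1}$ is uniform after averaging over $s_{R+1}$. Since $u_{\rm det}\le\langle\mathbf x,\mathbf z\rangle$, the expected utility is at most $B/d\le\xi/8$.

Lemma 1 applies with $\kappa=16e^{-A}$. ∎

### D.4 Proof of Item 2

By adding unattacked targets, it suffices to treat $K=\lceil H^{14}\rceil$. Set
$$w_0=e^{-(\rho+1)/\xi},\qquad k=\lceil4\log(K/w_0)\rceil,$$
$$\ell=\big\lceil8k^2\big(A+\log(2R+2)\big)\big\rceil,\qquad B=(R+1)\ell b .$$
Then $w_0\le\omega$, $k\le5H^3$, $\ell\le101H^7$ and $B\le101H^9\le\xi K/8$.

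Let $Q_1,\dots,Q_{R+1}$ be independent lists, each of $\ell$ independent uniform targets. Let $\mathcal F_r$ be generated by the first $r$ lists. For $j\ge1$, an attack from $P_j$ is the empirical distribution of $k$ independent uniform draws from $Q_j$. An attack from $P_0$ is a uniformly chosen standard basis vector.

(a) The utility is linear in $\mathbf z$, so every utility tilt has the form $g=e^{\langle\theta,\mathbf z\rangle}$. Since $\sum_cz_c=1$, we may rescale $g$ so that $\max_c\theta_c=0$. Let $Y_j$ be the average of $e^{\theta_c/k}\in(0,1]$ over the entries $c$ of $Q_j$. Then $P_j(g)=Y_j^k$ and $P_0(g)\ge1/K$.

By Hoeffding's inequality, $Y_r,\dots,Y_{R+1}$ all lie within $1/(4k)$ of their common mean, except with probability $2(R+1)e^{-\ell/(8k^2)}\le e^{-A}$. On this event there are two cases.

- If $Y_r\ge1/2$, then $P_j(g)/P_r(g)\le(1+1/k)^k\le e$ for all $j>r$. Hence $\Theta_r(g)\le2e\omega$.
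- If $Y_r<1/2$, then $Y_j\le3/4$ for all $j>r$. Hence $\Theta_r(g)\le\omega(3/4)^kK/w_0\le\omega$.

These lists are independent of $\mathcal F_{r-1}$, so $\mathbb E[\Theta_r(g)\mid\mathcal F_{r-1}]\le(2e^2+1)e^{-A}\le16e^{-A}$.

(b) Put effort $b$ on every listed target. The utility then equals $1-\xi$ outside an event of $p$-probability at most $w_0$. By (2), $v^*\ge1-2\xi$.

(c) Averaged over $Q_{R+1}$, each coordinate of $\mathbf z\sim P_{R+1}$ has mean $1/K$. Since $u_{\rm add}\le\langle\mathbf x,\mathbf z\rangle$, the expected utility is at most $B/K\le\xi/8$.

Lemma 1 applies with $\kappa=16e^{-A}$. ∎

### D.5 Proof of Item 3

Use (5) with the given $\eta$ and
$$t=\lceil a^{-1}\log(2/\xi)\rceil,\qquad k=\lceil\rho/\xi\rceil,\qquad d=\lceil8bt(R+1)/\xi\rceil .$$
View an element of $\Omega^{R+1}$ as an array with $k$ rows and $t(R+1)$ columns. A target is a pair $(i,v)$, where $i$ is a row index and $v$ is a possible value of the whole row. The attack puts damage $1/k$ on each of its $k$ rows. Thus $K=kd^{t(R+1)}$. Set $B=\xi K/8$.

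(a) Lemma 2 gives $\kappa=(2\omega)^{1-\eta}d^{t\eta}$.

(b) Put effort $b$ on $(i,v)$ whenever $v$ agrees in some position with row $i$ of $(s_1,\dots,s_{R+1})$. At most a fraction $t(R+1)/d$ of the targets qualify, so this patrol is feasible.

Let $F$ count the attacked targets that receive no effort. Under $P_j$, it is at most the number of rows in which no entry of $s_j$ is copied. That number is binomial, with $k$ trials and success probability $(1-a)^t\le\xi/2$. Hence $\log\mathbb E_pe^F\le k\xi$, and (2) gives $\mathbb E_\tau F/k\le2\xi$ for all $\tau\in\mathcal T$. The utility equals $(1-\xi)(1-F/k)$, so $v^*\ge1-3\xi$.

(c) Given $\mathcal F_R$, each whole row of a draw from $P_{R+1}$ is uniform after averaging over $s_{R+1}$. The expected utility is therefore at most $B/K=\xi/8$.

Finally, $t\eta=O(\log H)$ and $\log d=O(\log(H/\eta))$. These estimates give the stated bound on $\log K$. They also give
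$$\log\frac1{8R\kappa}\ge(1-\eta)A-C\log^2(H/\eta),$$
so $RN\kappa\le1/8$ and Lemma 1 applies. ∎
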